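\documentclass{article}
\usepackage{times, amsmath, amssymb, amsthm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\wt}{\mathbf{w}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Select}{\textnormal{\textsc{Select}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\title{The running time of reward maximization\\ in the selectron, under Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The selectron of Balduzzi and Besserve is a model neuron whose learning rule climbs a reward function, but may stop at a local optimum. We ask what it costs to come within $\varepsilon$ of the global optimum. Consider a selectron with $N$ synapses, total weight at most $\omega$ and threshold $\vartheta\leq\omega/2$. Fix $\omega,\vartheta,\varepsilon$, with $\varepsilon/\vartheta$ below a small constant. We show that (i) a population of $N^{O(\omega\vartheta/\varepsilon^2)}$ randomly seeded selectrons, each refined by one linear program, suffices, and (ii) assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), every algorithm needs time $N^{\Omega(\omega\vartheta/\varepsilon^2)}$ in the worst case. In the unsupervised setting, which is the limit of classical STDP, the exponent is $\Theta(\min\{\omega,\omega^2/\varepsilon^2\})$ when $\omega$ and $\vartheta$ are large integers of the same order, under the same hypothesis. The construction also shows that, under Gap-ETH, least-squares fitting of a rectified unit with $\ell_1$-bounded weights and labels $\pm1$ takes time $N^{\Theta(1/\varepsilon^2)}$.
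\end{abstract}

\section{Introduction}

Identifying the objective behind a plasticity rule explains what a neuron is trying to do. It leaves open whether the neuron, or any other device, can succeed.

Balduzzi and Besserve \cite{bb} derived such an objective from spike-timing dependent plasticity (STDP). Their model, the selectron, weighs a neuromodulatory signal by the amount its input current exceeds threshold. It seeks to maximize the resulting reward under a budget on total synaptic weight. Their error bound improves as the empirical reward grows, but their learning rule is gradient ascent on a function that is not concave. They point out that it can get trapped, and suggest that this matters less in a large population. How large must the population be, and could a different rule do better?

\paragraph{Overview.}
Section \S\ref{s:problem} states the optimization problem. Section \S\ref{s:population} shows that a population of size $N^{O(\omega\vartheta/\varepsilon^2)}$ gets within $\varepsilon$ of the optimum. The main result, in \S\ref{s:lower}, is that under Gap-ETH no algorithm improves this exponent by more than an absolute constant factor. It holds separately for each fixed triple $(\omega,\vartheta,\varepsilon)$ with $\vartheta\leq\omega/2$ and $\varepsilon/\vartheta$ small.

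Section \S\ref{s:unsupervised} gives a lower bound for the unsupervised setting, which is tight when threshold and budget are comparable. Section \S\ref{s:squares} applies the construction to least squares, and \S\ref{s:discussion} lists what remains open. All proofs are in the appendices.

\paragraph{Related work.}
Fitting one rectified linear unit exactly is NP-hard \cite{mr, gkmr}. For halfspaces with a Lipschitz loss, Zhang \emph{et al.} \cite{zlwj} give algorithms based on random initialization, and rule out a polynomial dependence on $1/\varepsilon$ unless $\mathrm{RP}=\mathrm{NP}$.

Two quantitative lower bounds are closest to ours. Goel \emph{et al.} \cite{gkmr} show that fitting a rectified unit with $\ell_2$-bounded weights takes time $2^{\Omega(1/\varepsilon^2)}$, under a hypothesis on densest subgraphs introduced for the purpose. The dimension does not enter the base of that bound. Diakonikolas \emph{et al.} \cite{dkm} show under Gap-ETH that proper agnostic learning of $\ell_1$-bounded halfspaces with margin $\mu$ takes time $N^{(1/\mu)^{2-o(1)}}$. Their loss is different, and their exponent is determined only up to the $o(1)$. Our bounds use Gap-ETH alone and determine the exponent up to a constant factor, including its dependence on the threshold. The product $\omega\vartheta$ is already known to govern the \emph{sample} complexity of low-threshold classifiers \cite{sabato}.

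The upper bound combines Maurey's sampling argument \cite{pisier} with the exhaustive sampling used for dense problems \cite{akk, fk}; we include it to show that the lower bound is sharp. The lower bound builds on three familiar ideas. Maximum cuts can be encoded in matrix norms \cite{an}. The convex hull of many random vectors contains a large Euclidean ball \cite{lprt}. A witness of $k\log N$ bits can be traded for a $k$-sparse vector in dimension $N$, as in the reduction to sparse LWE \cite{gvv}. Random sign patterns are also used to test weight vectors in \cite{dkm}.

\section{Reward maximization}
\label{s:problem}

A sample consists of $n$ inputs $\x^{(i)}\in\{0,1\}^N$ with neuromodulatory signals $\nu^{(i)}\in\{-1,0,+1\}$. Inputs may be repeated. A selectron with weights $\wt$ spikes on $\x$ when $\wt^\intercal\x>\vartheta$. Writing $(z)_+=\max\{z,0\}$, its average reward is
\begin{equation}
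R(\wt)=\frac1n\sum_{i=1}^n\nu^{(i)}\cdot\big(\wt^\intercal\x^{(i)}-\vartheta\big)_+ .
\end{equation}
The admissible weights are $\mathcal W=\{\wt\in[0,1]^N:\|\wt\|_1\leq\omega\}$, and $\OPT=\max_{\mathcal W}R$. Up to the factor $1/n$, this is optimization problem (3) of \cite{bb}. The \emph{unsupervised setting} is the case where every $\nu^{(i)}$ equals $1$.

\begin{defn}
Fix positive rationals $\omega,\vartheta,\varepsilon$. An algorithm \textbf{solves} $\Select(\omega,\vartheta,\varepsilon)$ if, on every sample, with probability at least $2/3$ it returns $\wt\in\mathcal W$ with $R(\wt)\geq\OPT-\varepsilon$.
\end{defn}

\paragraph{The complexity assumption.}
We use the randomized form of Gap-ETH \cite{dinur, mrag}. It asserts that for some constants $\delta_0,\rho,D>0$, no randomized algorithm running in time $O(2^{\delta_0 r})$ can distinguish, with probability $2/3$, between two kinds of 3-CNF formula with $r$ variables and at most $Dr$ clauses: satisfiable ones, and ones where every assignment violates at least a fraction $\rho$ of the clauses. Some unproven assumption is unavoidable at present, since $\Select$ can be solved in polynomial time if $\mathrm P=\mathrm{NP}$.

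\section{A population of selectrons}
\label{s:population}

The difficulty lies in deciding which rewarded inputs to spike for. Given a guess $T\subset\{1,\ldots,n\}$, define
\begin{equation}
R_T(\wt)=\frac1n\Bigg[\underbrace{\sum_{i\in T:\ \nu^{(i)}=1}\big(\wt^\intercal\x^{(i)}-\vartheta\big)}_{\text{spikes fixed by }T}
-\underbrace{\sum_{i:\ \nu^{(i)}=-1}\big(\wt^\intercal\x^{(i)}-\vartheta\big)_+}_{\text{punished spikes}}\Bigg].
\end{equation}
This is a concave lower bound on $R$, and maximizing it over $\mathcal W$ is a linear program.

Add $\lceil\omega\rceil$ synapses that never fire, and let $N'=N+\lceil\omega\rceil$. Each member of the population takes two steps.
\begin{itemize}
\item \emph{Seed.} Draw synapses $j_1,\ldots,j_m$ independently and uniformly from the $N'$ available. Let $T$ be the set of inputs with $\frac\omega m\sum_t\x^{(i)}_{j_t}>\vartheta$.
\item \emph{Refine.} Return a maximizer of $R_T$ over $\mathcal W$.
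\end{itemize}

\begin{thm}[population bound]\label{t:upper}
Let $0<\varepsilon\leq\vartheta\leq\omega$ and $m=\lceil16\,\omega\vartheta/\varepsilon^2\rceil$. Each member attains reward at least $\OPT-\varepsilon$ with probability at least $\frac12(\omega/N')^m$. Hence the best of $\lceil4(N'/\omega)^m\rceil$ independent members solves $\Select(\omega,\vartheta,\varepsilon)$.
\end{thm}

\begin{rem}[unsupervised refinement is Hebbian]\label{r:hebb}
In the unsupervised setting with integer $\omega\leq N$, no linear program is needed. Each synapse counts how often it fired together with the seed, which is the update of \cite{bb} summed over the sample. The $\omega$ synapses with the largest counts get weight $1$. Moreover $R$ is then convex, so the exact optimum can be found by trying the $O(N^\omega)$ vertices of $\mathcal W$.
\end{rem}

\section{A lower bound on running time}
\label{s:lower}

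The population finds its optimum by guessing, and its members do not communicate. Our main result is that nothing does substantially better.

\begin{thm}[the exponent is optimal]\label{t:lower}
Assume Gap-ETH. There is a constant $c>0$ such that, for all rationals with $0<\vartheta\leq\omega/2$ and $0<\varepsilon\leq c\vartheta$, no randomized algorithm solves $\Select(\omega,\vartheta,\varepsilon)$ in time
\begin{equation*}
O\Big((Nn)^{c\,\omega\vartheta/\varepsilon^2}\Big).
\end{equation*}
This holds even for samples of size $n=O(\log^2N)$.
\end{thm}

The constant $c$ does not depend on $\omega,\vartheta,\varepsilon$. The algorithm and the constants hidden in $O(\cdot)$ may depend on them. In particular, suppose the members of a population run any learning rule whose time is bounded by a fixed polynomial, and the best member is kept. For small $\varepsilon/\vartheta$, the population must have size $N^{\Omega(\omega\vartheta/\varepsilon^2)}$.

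\begin{rem}[the range of $\varepsilon$]
A condition of the form $\varepsilon\leq c\vartheta$ is necessary. If $T$ contains every input, then $R-\vartheta\leq R_T\leq R$, so one linear program achieves error $\vartheta$.
\end{rem}

\paragraph{The construction.}
We start from a graph with $M$ vertices and create two rewarded inputs for each vertex. The synapses are independent random firing patterns, correlated along the edges of the graph. Deciding which input of each pair to spike for amounts to choosing a cut.

The agreement of a random synapse with that choice has mean zero, and its \emph{variance} increases with the size of the cut. A selectron keeps the few synapses that agree best, so its reward measures this variance. It takes only $N=\exp(O(M\varepsilon^2/\omega\vartheta))$ synapses to turn a constant gap in the maximum cut into a gap of order $\varepsilon$ in the reward. Since the cut problem takes time $2^{\Omega(M)}$, this gives the exponent.

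A selectron could cheat by putting large weights on a handful of synapses. We prevent this by adding independent Bernoulli noise to the sample, and punishing spikes on it.

\section{A lower bound without neuromodulators}
\label{s:unsupervised}

Classical STDP corresponds to the unsupervised setting \cite{bb}, where punishment is not available. The cap $\wt_j\leq1$ on individual weights can play the same role, provided the budget is large.

\begin{thm}[unsupervised lower bound]\label{t:unsup}
Assume Gap-ETH. There is a constant $c>0$ such that the following holds for all integers $\omega,\vartheta$ with $1/c\leq\vartheta\leq\omega/2$ and all rationals $0<\varepsilon\leq c\vartheta$. No randomized algorithm solves the unsupervised case of $\Select(\omega,\vartheta,\varepsilon)$ in time
\begin{equation*}
O\Big((Nn)^{c\,\min\{\vartheta,\ \vartheta^2/\varepsilon^2\}}\Big).
\end{equation*}
\end{thm}

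Theorem~\ref{t:upper} and Remark~\ref{r:hebb} give the exponent $O(\min\{\omega,\omega\vartheta/\varepsilon^2\})$. The two bounds match when $\vartheta=\Theta(\omega)$, and there are then two regimes. For $\varepsilon\geq\sqrt\omega$, random seeding followed by one Hebbian step has the optimal exponent, up to a constant factor. For $\varepsilon\leq\sqrt\omega$, so does exhaustive search.

\section{Relation to least squares}
\label{s:squares}

The construction also applies to a more standard problem. Given $\x^{(i)}\in\{\pm1\}^N$ and $y^{(i)}\in\{\pm1\}$, consider minimizing
\begin{equation*}
\mathcal L(\wt)=\frac1n\sum_{i=1}^n\Big(y^{(i)}-\big(\wt^\intercal\x^{(i)}\big)_+\Big)^2
\quad\text{over }\wt\in\bR^N\text{ with }\|\wt\|_1\leq1.
\end{equation*}

\begin{thm}[fitting a rectified unit]\label{t:squares}
A feasible $\wt$ within $\varepsilon$ of the minimum can be found by evaluating $\mathcal L$ at $(2N+1)^{\lceil16/\varepsilon^2\rceil}$ points. Assuming Gap-ETH, there is $c>0$ such that for every fixed $0<\varepsilon\leq c$, no randomized algorithm finds one with probability $2/3$ in time $O((Nn)^{c/\varepsilon^2})$.
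\end{thm}

\section{Discussion}
\label{s:discussion}

Under Gap-ETH, the local optima of the selectron cannot be removed by a better learning rule, because the objective itself is hard. Its difficulty is measured by
\begin{equation*}
\frac{\omega\vartheta}{\varepsilon^2}=\underbrace{\frac\omega\vartheta}_{\text{budget in units of threshold}}\cdot\underbrace{\Big(\frac\vartheta\varepsilon\Big)^2}_{\text{relative precision}}.
\end{equation*}
The ratio $\omega/\vartheta$ also controls the bound on spike frequency in \cite{bb}. A tight synaptic budget therefore has a computational benefit in addition to the statistical ones found there.

The lower bounds have three limitations. They concern worst-case samples, with the parameters fixed as $N$ grows, and the constants are far too small to say anything about a neuron of realistic size. They require the output to be a single unit, and do not restrict what a larger network can represent. Finally, in the unsupervised setting with $\vartheta\ll\omega$, our upper and lower exponents differ by a factor of order $\omega/\vartheta$. We do not know which is correct.

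\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\noindent{\Large\textbf{Appendices}}

\section{Proof of Theorem~\ref{t:upper}}

Let $\wt^*$ be optimal. Put weights in $[0,1]$ on the silent synapses so that $\|\wt^*\|_1=\omega$. Since $R_T\leq R$, a member succeeds whenever $R_T(\wt^*)\geq R(\wt^*)-\varepsilon$.

Suppose first that $j_1,\ldots,j_m$ are drawn from the distribution $\wt^*/\omega$. Fix a rewarded input $\x$, and let $z=(\wt^*)^\intercal\x$. The estimate $Z=\frac\omega m\sum_t\x_{j_t}$ has mean $z$ and variance at most $\omega z/m$. The input contributes $|z-\vartheta|$ to $n(R(\wt^*)-R_T(\wt^*))$ if exactly one of $z,Z$ exceeds $\vartheta$, and contributes nothing otherwise. By Chebyshev's inequality, its expected contribution is at most
\begin{equation*}
\min\Big\{|z-\vartheta|,\ \frac{\omega z}{m|z-\vartheta|}\Big\}.
\end{equation*}
For $z\leq2\vartheta$ this is at most $\sqrt{2\omega\vartheta/m}\leq\varepsilon/2$. For $z>2\vartheta$ it is at most $2\omega/m\leq\varepsilon^2/(8\vartheta)\leq\varepsilon/2$. By Markov's inequality, the successful tuples $(j_1,\ldots,j_m)$ have total probability at least $\frac12$.

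Each tuple has probability at most $\omega^{-m}$, because $\wt^*_j\leq1$. There are therefore at least $\frac12\omega^m$ successful tuples, and a uniform draw finds one with probability at least $\frac12(\omega/N')^m$. The whole population fails with probability at most $e^{-2}<\frac13$. \qed

\section{Random synapses}
\label{s:random}

This section contains the construction shared by the three lower bounds.

\paragraph{The cut problem.}
The reductions of \cite{py} from Max-3SAT to bounded-degree Max-Cut have linear size and preserve constant gaps. Gap-ETH therefore has the following standard consequence. There are constants $\Delta\geq2$, $\eta\in(0,1)$ and $\delta>0$ such that no randomized algorithm running in time $O(2^{\delta M})$, given an integer $K$ and a loopless multigraph $(V,E)$ with $M$ vertices and degrees at most $\Delta$, distinguishes
\begin{itemize}
\item \emph{yes instances}, where some cut has at least $K$ edges, from
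\item \emph{no instances}, where every cut has at most $K-\eta M$ edges.
\end{itemize}
We may assume $|E|/2\leq K\leq|E|$, as the answer is otherwise immediate. For $b\in\{\pm1\}^V$ set
\begin{equation*}
Q(b)=1-\frac{2}{\Delta^2M}\sum_{uv\in E}b_ub_v,\qquad
a=1+\frac{2(2K-|E|)}{\Delta^2M},\qquad
\gamma=\frac{2\eta}{\Delta^2}.
\end{equation*}
Then $Q(b)\leq2$, $1\leq a\leq2$ and $\gamma\leq\frac12$. In a yes instance some $b$ has $Q(b)\geq a$. In a no instance every $b$ has $Q(b)\leq a-2\gamma\leq(1-\gamma)a$.

\paragraph{One synapse.}
Fix constants $q\in(0,1]$ and $0<\lambda\leq\gamma/1000$. Asymptotic statements refer to $M\to\infty$ with all such constants fixed.

Give each vertex $\Delta$ ports, and assign its incident edges to distinct ports. A random synapse $Y\in\{-1,0,1\}^V$ is generated as follows.
\begin{enumerate}
\item Each vertex picks one of its ports, independently and uniformly. An edge is \emph{matched} if both endpoints pick it. This splits $V$ into \emph{cells}: matched pairs and singletons.
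\item Each cell $C$ draws an independent $\zeta_C$, equal to $+1$ or $-1$ with probability $q/2$ each, and to $0$ otherwise.
\item On a singleton $C=\{v\}$, set $Y_v=\zeta_C$. On a pair $C=\{u,v\}$ with $u<v$, set $Y_u=\zeta_C$ and $Y_v=-\zeta_C$.
\end{enumerate}
The agreement of $Y$ with $b$ is $\langle b,Y\rangle=\sum_C\kappa_C\zeta_C$, where $\kappa_C$ is $b_v$ on a singleton and $b_u-b_v$ on a pair. In particular $|\kappa_C|\leq2$. Put
\begin{equation*}
W_b=\sum_C\kappa_C^2=M-2\sum_{uv\text{ matched}}b_ub_v .
\end{equation*}
Each edge is matched with probability $\Delta^{-2}$, so $\bE W_b=MQ(b)$. Changing the port of one vertex changes $W_b$ by at most $4$.

\begin{lem}[exponential moments]\label{l:mgf}
For $0\leq\mu\leq1$,
\begin{equation*}
\log\bE e^{\mu\langle b,Y\rangle}\leq qM\Big(\tfrac12\mu^2Q(b)+2\mu^4\Big).
\end{equation*}
\end{lem}

\begin{proof}
For $|y|\leq2$ we have $\cosh y-1\leq\frac{y^2}2(1+\frac{y^2}8)$. Given the cells, the expectation is therefore
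\begin{equation*}
\prod_C\big(1+q(\cosh(\mu\kappa_C)-1)\big)\leq e^{\theta W_b},
\qquad\theta=\tfrac12q\mu^2\big(1+\tfrac12\mu^2\big)\leq\tfrac34q\mu^2 .
\end{equation*}
The bounded differences inequality gives $\log\bE e^{\theta W_b}\leq\theta MQ(b)+2\theta^2M$. This is at most $qM(\frac12\mu^2Q(b)+\frac12\mu^4+\frac98\mu^4)$.
\end{proof}

\paragraph{Many synapses.}
Let
\begin{equation}\label{e:N}
L=qM\lambda^2a\Big(\frac12+\frac\gamma8\Big)\leq2q\lambda^2M,
\end{equation}
and take an integer $N$ with $e^L/2\leq N\leq e^L$. Draw $N$ independent synapses $Y_1,\ldots,Y_N$. Draw also independent uniform signs $\sigma_{jv}$, and let $Y'_{jv}=\sigma_{jv}|Y_{jv}|$. For $\wt\in\bR^N$ write $(Y\wt)_v=\sum_j\wt_jY_{jv}$, and likewise for $Y'$. Define
\begin{align*}
A(\wt)&=\frac1M\sum_v|(Y\wt)_v|=\max_{b\in\{\pm1\}^V}\frac1M\sum_j\wt_j\langle b,Y_j\rangle,\\
B(\wt)&=\frac1M\sum_v\Big(\Big|\sum_j\wt_j\big(|Y_{jv}|-q\big)\Big|+|(Y'\wt)_v|\Big).
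\end{align*}
The quantity $A$ detects large cuts, and $B$ will be an error term.

\begin{lem}[no instances]\label{l:no}
In a no instance the following holds with probability $1-o(1)$. For every $\wt\geq0$ there is $\eb\in[0,2q]^N$ with $\|\eb\|_2^2\leq24q$ such that
\begin{equation*}
A(\wt)\leq\Big(1-\frac\gamma4\Big)\lambda qa\,\|\wt\|_1+\wt^\intercal\eb .
\end{equation*}
\end{lem}

\begin{proof}
Let $t=(1-\frac\gamma4)\lambda a$ and $\bar Q=(1-\gamma)a$. Fix $b$ and $y\in[0,2]$. Apply Lemma~\ref{l:mgf} with $\mu=\lambda+\mu'$, where $\mu'=y/8\leq\frac14$. Using $\mu^4\leq8\lambda^4+8\mu'^4$ and $\bar Q\leq2$,
\begin{multline*}
\frac1{qM}\log P\big(\langle b,Y\rangle\geq qM(t+y)\big)
\leq\tfrac12\mu^2\bar Q+2\mu^4-\mu(t+y)\\
\leq\Big[\tfrac12\lambda^2\bar Q+16\lambda^4-\lambda t\Big]+\mu'(\lambda\bar Q-t)+\Big[\mu'^2+16\mu'^4-\mu'y\Big].
\end{multline*}
The first bracket equals $-\lambda^2a(\frac12+\frac\gamma4)+16\lambda^4$, which is at most $-L/(qM)$. The middle term is not positive. The last bracket is at most $2\mu'^2-\mu'y\leq-y^2/12$. Hence the variables
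\begin{equation*}
X_j(b)=\min\Big\{2,\ \Big(\frac{\langle b,Y_j\rangle}{qM}-t\Big)_+\Big\}
\end{equation*}
satisfy $P(X_j(b)>y)\leq N^{-1}e^{-qMy^2/12}$ for all $y\geq0$. It follows that
\begin{equation*}
\bE\, e^{qMX_j(b)^2/24}\leq1+\frac1N\int_0^\infty e^{s}e^{-2s}\,ds=1+\frac1N .
\end{equation*}
By independence and Markov's inequality, $P(\sum_jX_j(b)^2>24/q)\leq e^{1-M}$. There are $2^M$ choices of $b$. With probability $1-o(1)$, the bound $\sum_jX_j(b)^2\leq24/q$ therefore holds for all of them.

Given the cells, $\|Y\|_1$ is a sum of independent terms in $[0,2]$ with mean $qM$. Chernoff's bound gives $P(\|Y\|_1>2qM)\leq e^{-qM/6}$. By \eqref{e:N}, with probability $1-o(1)$ every $Y_j$ has $\|Y_j\|_1\leq2qM$. The truncation at $2$ then has no effect, so $\frac1M\langle b,Y_j\rangle\leq qt+qX_j(b)$ for all $j$ and $b$. Take $\eb_j=qX_j(b)$, where $b$ attains the maximum in $A(\wt)$.
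\end{proof}

\begin{lem}[yes instances]\label{l:yes}
Fix an integer $\ell\geq1$. In a yes instance, with probability at least $0.7-o(1)$, there is a vector $\ub$ with $\ell$ entries equal to $1/\ell$ and all others zero such that
\begin{equation*}
A(\ub)\geq\Big(1-\frac\gamma8\Big)\lambda qa,\qquad
B(\ub)\leq\frac8{\sqrt\ell},\qquad
\frac1M\sum_v(Y\ub)_v^2\leq80\lambda^2+\frac{20}\ell .
\end{equation*}
\end{lem}

\begin{proof}
Choose $b$ with $Q(b)\geq a$, and let $\lambda'=\lambda\sqrt{a/Q(b)}\leq\lambda$. Define a tilted law $\widetilde P$ for a synapse: the ports are chosen as before, but $\zeta_C=\pm1$ with probability $\frac q2(1\pm\lambda'\kappa_C)$. The likelihood ratio with respect to the original law is $\Lambda=\prod_C(1+\lambda'\kappa_C\zeta_C)$.

\emph{The sample contains tilted synapses.} For $|y|<1$,
\begin{equation*}
\tfrac12\big[(1+y)\log(1+y)+(1-y)\log(1-y)\big]\leq\tfrac12y^2(1+y^2).
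\end{equation*}
Summing over cells and using $\bE W_b=MQ(b)$ gives
\begin{equation*}
\widetilde\bE\log\Lambda\leq\tfrac12qM\lambda^2a(1+4\lambda^2)\leq qM\lambda^2a\Big(\frac12+\frac\gamma{32}\Big).
\end{equation*}
Similarly, $\widetilde\bE\langle b,Y\rangle=q\lambda'MQ(b)\geq\lambda qaM$.

Both $\log\Lambda$ and $\langle b,Y\rangle$ have variance $O(M)$ under $\widetilde P$. Indeed, given the ports, each is a sum of at most $M$ independent bounded terms. Its conditional mean changes by $O(1)$ when one port changes, so the Efron--Stein inequality bounds the variance of that mean. Put $L_1=qM\lambda^2a(\frac12+\frac\gamma{16})$. By Chebyshev's inequality,
\begin{equation}\label{e:typical}
\widetilde P(\log\Lambda\leq L_1)=1-o(1),\qquad
\widetilde P\Big(\langle b,Y\rangle\geq\big(1-\tfrac\gamma8\big)\lambda qaM\Big)=1-o(1).
\end{equation}

For the analysis only, mark each synapse $j$ independently with probability $e^{-L_1}\Lambda_j$ if $\log\Lambda_j\leq L_1$, and leave it unmarked otherwise. A synapse is marked with probability $(1-o(1))e^{-L_1}$, and $Ne^{-L_1}\to\infty$. So at least $\ell$ synapses are marked with probability $1-o(1)$. Given the set of marked indices, the marked synapses are independent, with law $\widetilde P$ conditioned on $\log\Lambda\leq L_1$. As $\ell$ is fixed, the first $\ell$ of them are within total variation distance $o(1)$ of $\ell$ independent draws from $\widetilde P$. Let $\ub$ be uniform on these synapses. It suffices to prove the three bounds for independent draws from $\widetilde P$.

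\emph{The three bounds.} The first holds with probability $1-o(1)$ by \eqref{e:typical}. The tilt leaves each $|Y_v|$ Bernoulli with mean $q$, so Cauchy--Schwarz gives $\widetilde\bE B(\ub)\leq2/\sqrt\ell$. Also $|\widetilde\bE Y_v|\leq2\lambda$, so $\widetilde\bE(Y\ub)_v^2\leq4\lambda^2+1/\ell$. By Markov's inequality, the second and third bounds fail with probability at most $\frac14$ and $\frac1{20}$ respectively.
\end{proof}

\begin{lem}[from gaps to running times]\label{l:time}
Assume Gap-ETH. For every $C$ there is $c>0$ such that the following holds for all $k\geq1/c$. Suppose a randomized reduction builds from the cut problem a sample with $N\leq e^{CM/k}+O(1)$ and $n=O(M^2)$, and a number $U$, in time bounded by a fixed polynomial in $N$ and $M$. Suppose that for large $M$
\begin{itemize}
\item no instances give $\OPT\leq U$ with probability $1-o(1)$, and
\item yes instances give $\OPT\geq U+2\varepsilon$ with probability at least $\frac12$.
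\end{itemize}
Then no algorithm finds an $\varepsilon$-optimal feasible point with probability $2/3$ in time $O((Nn)^{ck})$.
\end{lem}

\begin{proof}
Run the reduction and the algorithm, and accept if the output is feasible with value above $U$. Yes instances are accepted with probability at least $\frac13$, and no instances with probability $o(1)$. Three repetitions decide the cut problem. The total time is $e^{O(cCM)}\mathrm{poly}(M)$, which is $O(2^{\delta M})$ for small $c$.
\end{proof}

\section{Proof of Theorem~\ref{t:lower}}

Let $p=\vartheta/\omega\leq\frac12$ and $q=2p$. Let $\xi\in\{0,1\}^N$ have independent Bernoulli entries of mean $p$. We first show that the response to this noise dominates the term $\wt^\intercal\eb$ in Lemma~\ref{l:no}.

\begin{lem}[noise detects concentrated weights]\label{l:noise}
If $\wt\geq0$, $\eb\in[0,4p]^N$ and $\|\eb\|_2^2\leq48p$, then
\begin{equation*}
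\wt^\intercal\eb\leq30\,\Phi(\wt),\quad\text{where }\ \Phi(\wt)=\bE\Big|\sum_j\wt_j(\xi_j-p)\Big|.
\end{equation*}
\end{lem}

\begin{proof}
Put $\alpha_j=\eb_j/(10p)\leq0.4$ and $Z=\sum_j\alpha_j(\xi_j-p)$. Let $Z_j$ be the same sum with term $j$ omitted, so that $\bE Z_j=0$ and $\bE Z_j^2\leq0.48$. For $|s|\leq0.4$ we have $\bE\cos(Z_j+s)\geq1-\frac12(0.48+0.16)=0.68$. Hence
\begin{equation*}
\bE\big[(\xi_j-p)\sin Z\big]=p(1-p)\int_{-\alpha_jp}^{\alpha_j(1-p)}\bE\cos(Z_j+s)\,ds\geq0.34\,p\,\alpha_j\geq\frac{\eb_j}{30}.
\end{equation*}
Multiply by $\wt_j$, sum over $j$, and use $|\sin Z|\leq1$.
\end{proof}

We also use a standard consequence of symmetrization and contraction \cite{bbl}. Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, and let $\xi^{(1)},\ldots,\xi^{(r)}$ be i.i.d.\ in $[-1,1]^N$. Then
\begin{equation}\label{e:uniform}
\bE\sup_{\|\wt\|_1\leq\omega}\Big|\frac1r\sum_i\phi\big(\wt^\intercal\xi^{(i)}\big)-\bE\,\phi\big(\wt^\intercal\xi^{(1)}\big)\Big|\leq4\omega\sqrt{\frac{2\log(2N)}r}.
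\end{equation}
For $r=M^2$ the right side is $o(1)$, by \eqref{e:N}.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Set $\lambda=2048\,\varepsilon/(\gamma\vartheta)$, which is at most $\gamma/1000$ if $c$ is small. Draw $Y$ and $Y'$ as in \S\ref{s:random}.

\emph{The sample.} There are four kinds of input, each carrying a mass.
\begin{enumerate}
\item For each vertex $v$ and sign $s$, the input $\x_j=\mathbf 1[Y_{jv}=s]$, with $\nu=+1$ and mass $1/M$.
\item For each vertex $v$ and sign $s$, the input $\x_j=\mathbf 1[Y'_{jv}=s]$, with $\nu=-1$ and mass $1/M$.
\item $M^2$ independent copies of $\xi$, each with $\nu=-1$ and mass $30/M^2$.
\item The input on which every synapse fires, with $\nu=+1$ and mass $60p$.
\end{enumerate}
Since $p$ is a fixed rational, the masses can be realized by repetition with $n=O(M^2)=O(\log^2N)$. The total mass is $34+60p\leq64$. Let $F=(34+60p)R$. By \eqref{e:uniform}, with probability $1-o(1)$ and uniformly on $\mathcal W$,
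\begin{equation}\label{e:F}
F(\wt)=G(\wt)-30\,\bE(\wt^\intercal\xi-\vartheta)_++60p\,(\|\wt\|_1-\vartheta)_++o(1),
\end{equation}
where $G$ is the contribution of the first two kinds.

To compute $G$, let $d_v=\sum_j\wt_j|Y_{jv}|-2\vartheta$. The two values of $\wt^\intercal\x-\vartheta$ on the rewarded inputs at $v$ have sum $d_v$ and difference $(Y\wt)_v$. On the punished inputs they have sum $d_v$ and difference $(Y'\wt)_v$. The identity $2(y)_++2(z)_+=y+z+\max\{|y+z|,|y-z|\}$ gives
\begin{equation*}
G(\wt)=\frac1{2M}\sum_v\Big(\max\big\{|d_v|,|(Y\wt)_v|\big\}-\max\big\{|d_v|,|(Y'\wt)_v|\big\}\Big).
\end{equation*}
Thus $G(\wt)\leq\frac12A(\wt)$ for every $\wt$. If $\|\wt\|_1=\omega$, then $d_v=\sum_j\wt_j(|Y_{jv}|-q)$, and so $G(\wt)\geq\frac12(A(\wt)-B(\wt))$.

\emph{No instances.} Let $\wt\in\mathcal W$, and let $g=\omega-\|\wt\|_1$ be the unused budget. Lemmas~\ref{l:no} and~\ref{l:noise} give
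\begin{equation*}
G(\wt)\leq\Big(1-\frac\gamma4\Big)\lambda a\vartheta+15\,\Phi(\wt).
\end{equation*}
Since $\wt^\intercal\xi-\vartheta=\sum_j\wt_j(\xi_j-p)-pg$, we have $\bE(\wt^\intercal\xi-\vartheta)_+\geq\frac12\Phi(\wt)-pg$. Since $\vartheta\leq\omega/2$ and $0\leq g\leq\omega$, we have $(\|\wt\|_1-\vartheta)_+\leq\omega-\vartheta-g/2$. The terms in $\Phi$ and in $g$ cancel in \eqref{e:F}. Writing $F_0=60p(\omega-\vartheta)$, with probability $1-o(1)$
\begin{equation*}
\max_{\mathcal W}F\leq F_0+\Big(1-\frac\gamma4\Big)\lambda a\vartheta+o(1).
\end{equation*}

\emph{Yes instances.} Fix an integer $\ell\geq\omega$ with $19\omega/\sqrt\ell\leq\gamma\lambda\vartheta/32$. Take $\wt=\omega\ub$, with $\ub$ from Lemma~\ref{l:yes}. Then $\wt\in\mathcal W$ and $\|\wt\|_1=\omega$. Also $\bE(\wt^\intercal\xi-\vartheta)_+=\frac12\Phi(\wt)\leq\omega/(2\sqrt\ell)$. With probability at least $0.7-o(1)$,
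\begin{equation*}
F(\wt)\geq F_0+\Big(1-\frac\gamma8\Big)\lambda a\vartheta-\frac{19\omega}{\sqrt\ell}-o(1).
\end{equation*}

\emph{Conclusion.} Apart from the $o(1)$ terms, the two bounds are explicit and differ by at least $3\gamma\lambda\vartheta/32$. For large $M$ this leaves a gap of $\gamma\lambda\vartheta/16$ in $F$, and hence a gap of $\gamma\lambda\vartheta/1024=2\varepsilon$ in $\OPT$. By \eqref{e:N},
\begin{equation*}
\log N\leq\frac{4\vartheta}\omega\lambda^2M=4\Big(\frac{2048}\gamma\Big)^2\frac Mk,
\qquad\text{where }k=\frac{\omega\vartheta}{\varepsilon^2}\geq\frac2{c^2}.
\end{equation*}
Lemma~\ref{l:time} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{t:unsup}}

We first treat a threshold equal to half the budget, and then pad the sample to reach the given parameters. Let $h=\lfloor\vartheta/3\rfloor$ and $\ell=2h$. If $c$ is small then $\ell\geq\vartheta/2$, and
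\begin{equation*}
\lambda=\max\Big\{\frac{256\,\varepsilon}{\gamma\ell},\ \frac{80}{\gamma\sqrt\ell}\Big\}
\end{equation*}
is at most $\gamma/1000$. Draw $Y$ as in \S\ref{s:random}, with $q=1$.

\paragraph{Budget $2h$ and threshold $h$.}
Take the $2M$ inputs $\x_j=\mathbf 1[Y_{jv}=s]$, for $v\in V$ and $s=\pm1$. Denote the unsupervised reward by $R_0$ and its maximum by $\OPT_0$. If $\wt\geq0$ and $\|\wt\|_1\leq2h$, then $\wt^\intercal\x-h\leq\frac s2(Y\wt)_v$, with equality when $\|\wt\|_1=2h$. So $R_0(\wt)\leq\frac14A(\wt)$, with equality when the budget is used in full.

Admissible weights have $\|\wt\|_2\leq\sqrt\ell$, because their entries lie in $[0,1]$. In a no instance, Lemma~\ref{l:no} and Cauchy--Schwarz therefore give
\begin{equation*}
4\,\OPT_0\leq\Big(1-\frac\gamma4\Big)\lambda a\ell+5\sqrt\ell
\end{equation*}
with probability $1-o(1)$. In a yes instance, Lemma~\ref{l:yes} with $\wt=\ell\ub$ gives $4\,\OPT_0\geq(1-\frac\gamma8)\lambda a\ell$ with probability at least $0.7-o(1)$. As $5\sqrt\ell\leq\gamma\lambda\ell/16$, the gap in $\OPT_0$ is at least $\gamma\lambda\ell/64\geq4\varepsilon$.

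\paragraph{Padding the budget.}
Let $f=\omega-\vartheta-h$, so that $f\geq2h$. Add $f$ new synapses, silent on the existing inputs. Add $2M$ copies of an input on which exactly these $f$ synapses fire. Raise the budget to $2h+f$, and keep the threshold $h$.

Suppose the new synapses carry total weight $f-g$, where $0\leq g\leq f$. The reward on each new input is $(f-g-h)_+$, which is at most $f-h-g/2$ because $f-h\geq f/2$. The old synapses carry weight at most $2h+g$. Each of them fires on half of the old inputs, so removing weight $g$ from them lowers $R_0$ by at most $g/2$. Hence $R_0\leq\OPT_0+g/2$. It follows that $g=0$ is optimal, and the new optimum is $\frac12(f-h+\OPT_0)$.

\paragraph{Padding the threshold.}
Add $\vartheta-h$ synapses that fire on every input, and raise both budget and threshold by $\vartheta-h$. They become $\omega$ and $\vartheta$. Moving weight or unused budget onto these synapses never lowers an unsupervised reward. Some optimum therefore gives them all weight $1$, and the optimal value is unchanged.

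The final gap in $\OPT$ is at least $2\varepsilon$. Let $k=\min\{\vartheta,\vartheta^2/\varepsilon^2\}\geq1/c$. Then $\lambda^2\leq(512/\gamma)^2/k$, so \eqref{e:N} and Lemma~\ref{l:time} complete the proof. \qed

\section{Proof of Theorem~\ref{t:squares}}

\paragraph{Upper bound.}
This is Maurey's argument. A minimizer $\wt^*$ is the mean of a distribution on the zero vector and the $2N$ signed coordinate vectors. The average $\wt$ of $m$ independent draws satisfies $\bE|(\wt-\wt^*)^\intercal\x|\leq1/\sqrt m$ for every input. The loss is $4$-Lipschitz in $\wt^\intercal\x\in[-1,1]$. So for $m=\lceil16/\varepsilon^2\rceil$, one of the $(2N+1)^m$ averages is $\varepsilon$-optimal.

\paragraph{Lower bound.}
Draw $Y$ with $q=1$ and $\lambda=352\,\varepsilon/\gamma$, which is at most $\gamma/1000$ for small $c$. For each $v$, include the input $(Y_{jv})_j$ and its negative, each with label $+1$ and mass $1/(2M)$. Include also $M^2$ independent uniform vectors $\xi\in\{\pm1\}^N$, each with label $-1$ and mass $10/M^2$. Let $\widehat\bE$ denote the average over these $M^2$ vectors. Expanding the square,
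\begin{equation*}
11\big(1-\mathcal L(\wt)\big)=A(\wt)-20\,\widehat\bE(\wt^\intercal\xi)_+-\frac1{2M}\sum_v(Y\wt)_v^2-10\,\widehat\bE(\wt^\intercal\xi)_+^2 .
\end{equation*}
By \eqref{e:uniform}, with probability $1-o(1)$ we have $\widehat\bE(\wt^\intercal\xi)_+=\frac12\bE|\wt^\intercal\xi|+o(1)$ uniformly over feasible $\wt$. Khintchine's inequality gives $\|\wt\|_2/\sqrt2\leq\bE|\wt^\intercal\xi|\leq\|\wt\|_2$.

In a no instance, apply Lemma~\ref{l:no} to the positive and negative parts of $\wt$. This gives $A(\wt)\leq(1-\frac\gamma4)\lambda a+\sqrt{48}\,\|\wt\|_2$. Since $\sqrt{48}<10/\sqrt2$, with probability $1-o(1)$ every feasible $\wt$ satisfies
\begin{equation*}
11\big(1-\mathcal L(\wt)\big)\leq\Big(1-\frac\gamma4\Big)\lambda a+o(1).
\end{equation*}

In a yes instance, take $\ub$ from Lemma~\ref{l:yes}, and note that $(\ub^\intercal\xi)_+^2\leq(\ub^\intercal\xi)_+$. With probability at least $0.7-o(1)$,
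\begin{equation*}
11\big(1-\mathcal L(\ub)\big)\geq\Big(1-\frac\gamma8\Big)\lambda a-40\lambda^2-\frac{10}\ell-\frac{15}{\sqrt\ell}-o(1).
\end{equation*}

We have $40\lambda^2\leq\gamma\lambda/25$. For a large fixed $\ell$ and large $M$, the two bounds therefore differ by at least $\gamma\lambda/16=22\varepsilon$. This is a gap of $2\varepsilon$ in the optimum of $\mathcal L$. By \eqref{e:N}, $\log N\leq2(352/\gamma)^2\varepsilon^2M$. Apply Lemma~\ref{l:time} to the objective $1-\mathcal L$, with $k=1/\varepsilon^2$. \qed

\end{document}
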